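# The Measurement Requirement of Safe Online Optimal Power Flow on Moderately Loaded Radial Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, how many voltmeters an online optimal power flow (OPF) algorithm needs in order to keep every bus within its limits. The setting is a single-phase radial AC network with known impedances, arbitrary r/x ratios, unknown loads within known ratings, convex device costs, and a linearized full-load voltage deviation of at most 1/8 pu. The answer is a packing number $\nu(\varepsilon)$, computable in polynomial time and bounded in terms of total impedance and total rating, without reference to the number of buses. At most $8\nu(\varepsilon)$ voltage magnitudes determine all others to within $O(\varepsilon)$, whereas fewer than $\nu(\varepsilon)$ continuous measurements of any kind leave an error of order $\varepsilon$. We give a gradient projection algorithm that uses only these meters and broadcast alarms. From a start with voltage margin $O(\varepsilon+\sigma+\omega)$, where $\sigma$ is the meter tolerance and $\omega$ the linearization error, it never violates a limit, and its average cost comes within any prescribed accuracy of the global optimum at that margin. When $\sigma$ lies between $2\omega$ and the full-load deviation, this tradeoff between meters and margin is optimal up to constants on every such network, in the worst case over loads, costs and limits.**

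***Index Terms*—Distflow equations, lower bounds, online optimization algorithm, optimal power flow (OPF), sensor placement.**

## I. Introduction

ONLINE algorithms for optimal power flow (OPF) apply each iterate to the network and measure the result. Gan and Low [11] gave such an algorithm for radial networks, with a barrier on every bus voltage to keep the iterates safe. They left open how far its measurement and communication requirements can be reduced. The question matters because a feeder may have thousands of buses but only a few real-time meters, and its limits apply at the unmetered buses too.

Later work has treated parts of this question. The controllers of [13], [17] need only neighbor communication, in [13] a few bits per link, but they measure every bus and are analyzed on a linearized model. A broad class of purely local controllers is known to fail [3]. Safety during the transient is studied in [7]. With partial metering, standard feedback optimization guarantees the limits only where they are measured, as noted in [14]. One can add a state estimator to the loop [15], or place meters by statistical criteria [19] or by bilevel programming over sampled operating points [5]. To our knowledge, no earlier result guarantees safety at all buses under AC power flow with a number of meters that is provably near the minimum.

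**Summary and contributions.** We judge a safe controller by its *margin*: the smallest $\mu$ such that, from any start whose voltages clear their limits by $\mu$, it does as well as every operating point that clears them by $\mu$. The comparison is global, although OPF is nonconvex. Section II states the model. The network is single-phase with known impedances and ratings, its loading $\rho$ is at most $1/8$, and the objective is a sum of convex device costs.

In Section III we attach to each network a nonincreasing sequence $\varepsilon_K$, and we place the meters. Section IV gives the algorithm. In Section V we prove our main result. Let $\mu^*(K,\sigma)$ be the best margin attainable with $K$ voltmeters of tolerance $\sigma$, over all placements and controllers, and let $\omega\le1.44\rho^2$ be the error of the linearized voltages. For every network in the model and $2\omega\le\sigma\le\rho$,

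$$\frac{\varepsilon_{2K}+\sigma}{640}\ \le\ \mu^*(K,\sigma)\ \le\ 200\,(\varepsilon_{\lfloor K/8\rfloor}+\sigma).$$

The lower bound holds network by network, in the worst case over loads, costs and limits. It allows unlimited time, computation and communication. Moreover, $\varepsilon_K$ is at most the total impedance times the total rating, divided by $(K+1)^2$. The algorithm's bounds on rounds and broadcasts are linear in $K$ and do not involve the number of buses. The constants are large and have not been optimized.

Section VI reduces the gap for voltage estimation to a factor of two, up to terms in $\sigma$ and $\omega$, when the r/x ratio is uniform. It also treats drifting loads, line losses, and three-phase estimation.

Several tools are classical. Counting subtrees to estimate approximation numbers appears in [9], packing and covering of subtrees in [12], maximum-volume bases in [1], and Borsuk–Ulam lower bounds in [8]. The algorithm combines Polyak's switching method [16], the analysis of [20], scaling toward an interior point [18], and additive increase with multiplicative decrease [6].

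## II. Problem Formulation

### A. Model

The network is a tree on $\{0\}\cup N$, $N=\{1,\dots,n\}$, rooted at a substation with $V_0=1$. Each line carries the name of its lower bus. Line $k$ has impedance $z_k\ne0$ with nonnegative real and imaginary parts. Let $T_k$ consist of $k$ and its descendants, let $\mathbb P_k$ be the set of lines from $0$ to $k$, and let $k\wedge l$ be the lowest common ancestor of $k$ and $l$.

If $a$ is an ancestor of $k$, let $\zeta(a,k)$ and $Z(a,k)$ be the sums of $z_e$ and $|z_e|$ along the path between them. Put $\zeta_{kl}:=\zeta(0,k\wedge l)$ and $Z_{kl}:=Z(0,k\wedge l)$. The complex injections $s_l$, injected currents $I_l$ and voltages satisfy

$$V_k=1+\sum_{l\in N}\zeta_{kl}I_l,\qquad s_l=V_l\overline{I_l}.\tag{1}$$

This is the phasor form of the DistFlow equations [2]. Write $v_k:=|V_k|^2$.

Bus $l$ has a rating $d_l\ge0$, and $s$ is *admissible* if $|s_l|\le d_l$ for all $l$. Let $D_k:=\sum_{l\in T_k}d_l$ and $D:=\sum_ld_l>0$. The *loading* is

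$$\rho:=\max_k\rho_k,\qquad \rho_k:=\sum_lZ_{kl}d_l=\sum_{e\in\mathbb P_k}|z_e|D_e .$$

Except where stated otherwise we assume:

**A1:** $\rho\le1/8$.

The linearized voltages are $\hat v_k(s):=1+2\,\mathrm{Re}\sum_l\zeta_{kl}\overline{s_l}$. The next lemma uses standard arguments [4], [10] and is proved in Appendix A.

*Lemma 1 (Power flow):* Under A1, each admissible $s$ has a unique solution of (1) with $\|V-1\|_\infty\le1/6$. It satisfies $\|V-1\|_\infty\le1.2\rho$ and $0\le\hat v_k-v_k\le1.44\rho^2$.

The network operates at this solution. Let $\omega$ be the maximum of $\|\hat v(s)-v(s)\|_\infty$ over admissible $s$.

### B. Safe Online OPF

The injection is $s=x+w$, where $w$ is an unknown fixed load vector and $x$ is controlled. Device $l$ chooses $x_l$ in a compact convex set $X_l\subset\mathbb C$, possibly a single point. We assume that $x+w$ is admissible for all $x\in X:=\prod_lX_l$. The OPF problem is

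$$\min_{x\in X}\ F(x):=\frac1D\sum_lf_l(x_l)\quad\text{s.t.}\quad\underline v_k\le v_k(x+w)\le\overline v_k,\ \ k\in N,\tag{2}$$

where each $f_l$ is convex and, by choice of units, 1-Lipschitz. A point $x\in X$ has *margin* $\mu$ if $\underline v+\mu\le v(x+w)\le\overline v-\mu$.

A *voltmeter* at bus $j$ reports $v_j$ in every round, with an arbitrary error of at most $\sigma$. A controller is a deterministic rule that chooses $x(t+1)$ from past readings, starting at a given $x^0$. It may know all the data except $w$. A trajectory is *safe* if the limits hold at all buses, at every set-point and on the segments between consecutive set-points.

*Definition 1:* A set of meters *attains margin* $\mu$ if, for all device sets, costs, limits, starts $x^0$ and accuracies $\gamma>0$, some controller has the following property. For every load at which $x^0$ has margin $\mu$, and all permitted readings, its trajectory is safe and

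$$\limsup_{T\to\infty}\frac1T\sum_{t<T}F(x(t))\le F(x^\circ)+\gamma$$

for every $x^\circ$ with margin $\mu$. Let $\mu^*(K,\sigma)$ be the infimum of the margins $\mu\ge0$ attained by sets of at most $K$ voltmeters.

## III. Solution Strategy

We cut the network into pieces whose own loads have little effect on their voltages once the boundary phasors are fixed. We then show that a few magnitudes in each piece can stand in for those phasors.

### A. Sections and Their Swing

Let $c\in N$ have parent $a$. A *section* with top bus $c$ is either the set $U=T_c$, called one-sided, or a set $U=T_c\setminus T_b$ with $b\in T_c\setminus\{c\}$, called two-sided. For $k,l\in U$ let

$$G(k,l):=Z(a,k\wedge l)-\frac{Z(a,k\wedge b)\,Z(a,l\wedge b)}{Z(a,b)},\tag{3}$$

omitting the last term if $U$ is one-sided. The *swing* of $U$ is

$$\tau(U):=\max_{k\in U}\sum_{l\in U}G(k,l)\,d_l .$$

It is the largest potential in $U$ when the lines are replaced by resistors $|z_e|$, the boundary is grounded, and each bus $l$ injects the current $d_l$.

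*Definition 2:* For $\varepsilon\ge0$, $\nu(\varepsilon)$ is the largest number of pairwise disjoint sections with swing greater than $\varepsilon$. Also $\varepsilon_K:=\min\{\varepsilon\ge0:\nu(\varepsilon)\le K\}$.

Define $\Gamma(k,l)$ by (3) with $\zeta$ in place of $Z$, and let $\alpha_k:=\zeta(a,k\wedge b)/\zeta(a,b)$. For a one-sided section set $\alpha_k:=0$ and $b:=a$.

*Lemma 2 (Section identity):* Let $V=1+\zeta I$ for any $I\in\mathbb C^n$. Then for $k\in U$

$$V_k-(1-\alpha_k)V_a-\alpha_kV_b=\sum_{l\in U}\Gamma(k,l)I_l.\tag{4}$$

Moreover $G/2\le|\Gamma|\le\sqrt2\,G$ entrywise. The numbers $|\alpha_k|$ and $|1-\alpha_k|$ are each at most 1, and their sum is at most $\sqrt2$.

The right side of (4) involves no current outside $U$. A section with small swing is therefore predictable from its boundary, while disjoint sections with large swing carry independent unknowns.

### B. Placing the Meters

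*Theorem 3 (Voltage reconstruction):* For every $\varepsilon\ge0$, polynomially many arithmetic operations compute $\nu(\varepsilon)$, a set $M$ of at most $8\nu(\varepsilon)$ buses, and a real matrix $P$ with the following properties.

1) Each row of $P$ has at most four nonzero entries, all in $[-1,1]$.
2) Every solution of (1) with admissible $s$ and all $|V_l|\in[5/6,7/6]$ satisfies

$$\Big|\,v_k-1-\sum_{j\in M}P_{kj}(v_j-1)\Big|\le25\,\varepsilon,\qquad k\in N.\tag{5}$$

Assumption A1 is not needed.

The estimator is linear and fixed, yet (5) has no linearization error. The reason is that $|(1-\alpha)V_a+\alpha V_b|^2$ is exactly a linear combination of $1$, $\mathrm{Re}\,\alpha$, $\mathrm{Im}\,\alpha$ and $|\alpha|^2$.

*Proposition 4 (Independence of the number of buses):* Let $B$ be a subtree containing bus 0, and let $Z_B$ be the sum of $|z_e|$ over its lines. Suppose each one-sided section hanging from $B$ has swing at most $\tau_B\geq0$. Then

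$$\varepsilon_K\le\frac{Z_BD}{(K+1)^2}+\tau_B .$$

Thus short laterals and service drops need no meters, however numerous they are. Lemma 2, Theorem 3 and Proposition 4 are proved in Appendix B.

## IV. Gradient Projection Algorithm

Fix $\varepsilon$, the resulting $M$ and $P$, and an accuracy $\gamma\in(0,1]$. Set

$$\delta:=25\varepsilon+4\sigma+4\omega,\qquad K:=\max\{1,|M|\},\qquad\lambda:=\max\{1,\rho/\delta\},$$

$$\chi:=\frac1{8\lambda\sqrt K},\qquad\eta:=\frac{\gamma\chi^2}{400\lambda},\qquad\beta_l:=d_l\Big(\frac1D+\frac1{K\rho}\sum_{j\in M}Z_{jl}\Big)^{-1}.$$

Any larger $\delta$ may be used instead.

Device $l$ is configured once with these constants and with $\zeta_{jl}$, $j\in M$. It keeps a target $\xi_l$ and a copy of a common factor $\theta$. Its cost and its set $X_l$ remain private. Below, $[\cdot]_{X_l}$ denotes projection and $f_l'$ a subgradient, written as a complex number.

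**Algorithm 1. Gradient projection with alarms**

Start with $\xi=x^0$ and $\theta=1$. In each round:

1. The devices apply $x=x^0+\theta(\xi-x^0)$.
2. The operator collects the readings $\tilde v_j$ and forms $\tilde u_k=1+\sum_jP_{kj}(\tilde v_j-1)$.
3. *Alarm.* Suppose $\tilde u_k>\overline v_k-4\delta$ or $\tilde u_k<\underline v_k+4\delta$ for some $k$. The operator picks one such limit and takes row $k$ of $P$, negated for a lower limit. It rounds the entries toward zero to multiples of $1/(16\lambda)$ and broadcasts the result $(c_j)$. With $g_l=2\sum_jc_j\zeta_{jl}$, the devices set
$$\xi_l\leftarrow\big[\xi_l-(\chi^2/\delta)\beta_lg_l\big]_{X_l},\qquad\theta\leftarrow\theta/2 .$$
4. *Ramp.* If there is no alarm and $\theta<1$, set $\theta\leftarrow\min\{1,\theta+1/(16\lambda)\}$.
5. *Descent.* If neither of the above applied, set $\xi_l\leftarrow[\xi_l-\eta\beta_lf_l'(\xi_l)/D]_{X_l}$.

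The target may be infeasible. Safety comes from $\theta$, and each alarm supplies a hyperplane that separates the target from all points with enough margin.

## V. Optimality Analysis

### A. Safety and Global Optimality

*Theorem 5 (Safety and optimality):* Suppose A1 holds and $x^0$ has margin $8\delta$. Let $T_0:=\lceil12/(\eta\gamma)\rceil=O(K\lambda^3/\gamma^2)$. For all permitted readings:

1) The trajectory of Algorithm 1 is safe.
2) For every $T\ge T_0$ and every $x^\circ$ with margin $8\delta$,
$$\frac1T\sum_{t<T}F(x(t))\le F(x^\circ)+\gamma .$$
3) The first $T_0$ rounds contain $O(K\lambda^2/\gamma)$ alarms, each of $O(\log(2K\lambda))$ bits.

The devices send nothing and receive only the alarms. The theorem is proved in Appendix C. It does not use the convexity conditions on the power flow map that are assumed in [11].

### B. Lower Bounds

The first bound shows that no other instrument, including exact phasor measurements, improves on Theorem 3 by more than constants.

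*Theorem 6 (Monitoring):* Suppose A1 holds and $\varepsilon>0$. Consider any measurement of the admissible injections that consists of fewer than $\nu(\varepsilon)$ continuous real functions, or of fewer than $\nu(\varepsilon)$ bits. Then two admissible injections $s,s'$ have the same measurement and satisfy $\|v(s)-v(s')\|_\infty>\varepsilon/5$.

A controller need not estimate every voltage, and it can experiment for many rounds, so control requires a separate argument. Call a scalar sensor *linear within tolerance* if some fixed real affine function of $s$ is always a permitted reading. Examples are a voltmeter with $\sigma\ge\omega$ and an exact meter of a real or reactive injection.

*Theorem 7 (Control):* Suppose A1 holds, $\nu:=\nu(\varepsilon)\ge1$, $\mu\ge0$ and $\mu+\omega<\varepsilon/140$. There are device sets, linear costs, a start and a $\gamma>0$, all independent of the sensors, with the following property. Let every bus have upper limit $1+\mu$ and no lower limit. Then the start has margin $\mu$ for every load with $|w_l|\le d_l/4$.

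Suppose that, for each such load and all permitted readings, a controller is safe and has $\inf_tF(x(t))\le F(x^\circ)+\gamma$ for all $x^\circ$ with margin $\mu$. Then:

1) If its sensors are linear within tolerance, it has more than $\nu/2$ of them.
2) Whatever its sensors, it produces at least $2^{\nu/3}$ different trajectories.

The horizon may be finite or infinite. By part 2, devices without sensors of their own must receive $\Omega(\nu)$ bits in the worst case, counting information carried by timing.

*Theorem 8 (Measurement requirement):* Under A1, for all $K\ge0$ and $\sigma\ge0$,

$$\mu^*(K,\sigma)\le200\,\varepsilon_{\lfloor K/8\rfloor}+32(\sigma+\omega).$$

If also $2\omega\le\sigma\le\rho$, then $\mu^*(K,\sigma)\ge(\varepsilon_{2K}+\sigma)/640$.

Theorems 6–8 are proved in Appendix D.

The term $\omega$ cannot be dropped in general, even with exact meters everywhere. Take one line with $w=0$ and $X=\{\mathbf i\phi/\bar z:|\phi|\le\rho\}$. Then (1) gives

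$$v=\tfrac12\big(1+\sqrt{1-4\phi^2}\big)\le1-\phi^2 .$$

For $\mu<\rho^2$, impose only the upper limit $1-\rho^2+\mu$. Both ends of $X$ have margin $\mu$, but $\phi=0$ is infeasible. Start at $\phi=-\rho$ with a cost that decreases linearly in $\phi$. No safe trajectory approaches the cost of the other end, so the best margin is at least $\rho^2\ge\omega/1.44$.

## VI. Refinements and Extensions

The results of this section are proved in Appendix E.

### A. Uniform r/x Ratio

Extend the swing to any connected $U\subseteq N$ by grounding all its neighbors in the resistor network. Define $\nu'(\varepsilon)$ like $\nu(\varepsilon)$, using all connected sets.

*Theorem 9 (Factor of two):* Suppose A1 holds and all $z_e$ have the same argument. Then $\nu'(\varepsilon)$ voltmeters determine $v$ with error at most $2\varepsilon+\sigma+\omega$. Any estimator that uses fewer than $\nu'(\varepsilon)$ continuous real measurements has worst-case error greater than $\varepsilon-\omega/2$.

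For example, take a uniform line in the limit of many equal loads. Meters at fractions $2j/(2K+1)$ of its length, $j=1,\dots,K$, leave swing $\rho/(2K+1)^2$. Apart from $\sigma+\omega$, two meters reduce the uncertainty from $2\rho$ to $2\rho/25$.

### B. Time-Varying Conditions

Let $\|x\|^2:=\sum_{l:d_l>0}|x_l|^2/\beta_l$.

*Proposition 10 (Tracking):* Under A1, let the costs and loads vary within the assumptions of Section II, with $\|\hat v(w(t+1))-\hat v(w(t))\|_\infty\le\delta/4$. Suppose $x^0$ always has margin $8\delta$. Then Algorithm 1 is safe. For $T\ge T_0$, its average cost exceeds that of any sequence $x^\circ(t)$ with margin $8\delta$ by at most $\gamma+4\Pi/(\eta T)$, where $\Pi:=\sum_{t<T}\|x^\circ(t+1)-x^\circ(t)\|$.

### C. Substation Cost and Line Losses

The objective in [11] also charges for the substation power $p_0$, which includes the losses. Let

$$F:=\frac{f_0(p_0)+\sum_{l\in N}f_l(x_l)}{3D},$$

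where $f_0$ is convex and differentiable with $0\le f_0'\le1$.

*Theorem 11 (Losses):* Assume the hypotheses of Theorem 5. Add exact meters for $p_0$ and for the complex power on at most $2\nu(\varepsilon)$ suitably chosen lines, and broadcast their readings in descent rounds. With a modified descent direction, conclusions 1–3 hold for this $F$, with $\gamma$ replaced by $\gamma+8\varepsilon+3\rho^2$ in conclusion 2.

### D. Multiphase Networks

Let each bus have three phases, each with rating $d_l$. Let $z_e\ne0$ be a $3\times3$ matrix, and let $|z_e|$ be its induced $\infty$-norm.

*Proposition 12 (Three phases):* For solutions with admissible injections and all phase magnitudes in $[5/6,7/6]$, at most $96\nu(\varepsilon)$ squared phase magnitudes determine all others to within $O(\varepsilon)$, through a fixed affine map.

We do not claim a three-phase lower bound.

## VII. Conclusions

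On a single-phase radial network with loading at most $1/8$, one packing number governs both the measurements needed to monitor the voltages and, for $2\omega\le\sigma\le\rho$, the voltmeters needed to optimize safely. A simple alarm-driven algorithm attains this requirement up to constants.

Three questions remain open. For meters more accurate than $2\omega$, our control bounds need not match on a given network. The communication bounds match in their dependence on $\nu$, up to a logarithm, but not in their dependence on accuracy. Finally, the placement assumes known impedances.

## Appendix A
## Proof of Lemma 1: Power Flow

*Proof:* On the set $\|V-1\|_\infty\le1/6$, the map $V\mapsto1+\zeta\,\overline{(s/V)}$ takes values within $1.2\rho\le0.15$ of 1. Its Lipschitz constant is at most $1.44\rho<1$. This gives existence, uniqueness and the bound on $V$. The squared line currents satisfy $\ell_e\le1.44D_e^2$.

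Summing the DistFlow equations along $\mathbb P_k$ gives

$$\hat v_k-v_k=\sum_{j\in\mathbb P_k}\Big(|z_j|^2\ell_j+2\sum_{e\in T_j\setminus\{j\}}\mathrm{Re}(\bar z_jz_e)\,\ell_e\Big).$$

Every term is nonnegative. Moreover

$$\sum_{e\in T_j\setminus\{j\}}|z_e|D_e^2=\sum_{l\in T_j}d_l(\rho_l-\rho_j)\le D_j(\rho-\rho_j).$$

If $i$ is the parent of $j$, then $|z_j|D_j=\rho_j-\rho_i$. The term indexed by $j$ is therefore at most

$$1.44\big[(\rho_j-\rho_i)^2+2(\rho_j-\rho_i)(\rho-\rho_j)\big]=1.44\big[(\rho-\rho_i)^2-(\rho-\rho_j)^2\big].$$

The sum telescopes to at most $1.44\rho^2$. ■

## Appendix B
## Proofs for Section III: Voltage Reconstruction

*Proof of Lemma 2:* For a one-sided section, (4) follows by subtracting the equations for $V_k$ and $V_a$. For a two-sided section let $J=\sum_{l\in T_b}I_l$. For $k\in U\cup\{b\}$,

$$V_k-V_a=\sum_{l\in U}\zeta(a,k\wedge l)I_l+\zeta(a,k\wedge b)J .$$

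Subtracting $\alpha_k$ times the equation for $b$ gives (4).

Complex numbers $c_i$ in a common closed quadrant satisfy

$$\Big|\sum c_i\Big|\ge\max\Big\{\max_i|c_i|,\ \tfrac1{\sqrt2}\sum|c_i|\Big\}.\tag{6}$$

This gives the bounds on $\alpha_k$, and those on $\Gamma$ in the one-sided case.

In the two-sided case let $i=k\wedge b$ and $j=l\wedge b$. By symmetry, assume $i$ is an ancestor of $j$ or equal to it. If $i\ne j$, then $\Gamma(k,l)=\zeta(a,i)\zeta(j,b)/\zeta(a,b)$, and $G$ has the same form. Applying (6) to each factor gives both bounds. If $i=j$, then

$$\Gamma(k,l)=\zeta(i,k\wedge l)+\big(\zeta(a,i)^{-1}+\zeta(i,b)^{-1}\big)^{-1}.$$

The last term lies in the first quadrant, and its modulus is within a factor $\sqrt2$ of the corresponding term of $G$. The triangle inequality gives the upper bound. Applying (6) to this term and the impedances from $i$ to $k\wedge l$ gives the lower bound. ■

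*Proof of Theorem 3:* List the sections with swing greater than $\varepsilon$; there are $O(n^2)$. Repeatedly choose a listed section whose top bus $c$ is deepest, mark $c$, and delete all sections containing $c$.

Any listed section that meets the chosen one contains $c$, because it is connected and its top is no deeper. The chosen sections are therefore disjoint. Every section of swing greater than $\varepsilon$ contains a marked bus, so no disjoint family is larger. Hence exactly $\nu(\varepsilon)$ buses are marked.

Let $H$ consist of bus 0, the marked buses and their pairwise lowest common ancestors. It is closed under $\wedge$, and $|H\setminus\{0\}|\le2\nu(\varepsilon)$. A component of the tree minus $H$ has at most one neighbor below it, since the lowest common ancestor of two would lie in the component. Each component is thus a section. It has no marked bus, so its swing is at most $\varepsilon$.

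For $k$ in a component let $\tilde V_k=(1-\alpha_k)V_a+\alpha_kV_b$. Since $|I_l|\le1.2d_l$, Lemma 2 gives $|V_k-\tilde V_k|\le1.2\sqrt2\,\varepsilon$ and $|\tilde V_k|\le7\sqrt2/6$. Therefore

$$\big|v_k-|\tilde V_k|^2\big|\le1.2\sqrt2\cdot\tfrac76(1+\sqrt2)\,\varepsilon\le5\varepsilon .\tag{7}$$

Take $b\in H\setminus\{0\}$. If its parent is in $H$, put a meter at $b$. Otherwise let $U$ be the component above $b$, and set $\alpha_b=1$, $\tilde V_b=V_b$. On $U\cup\{b\}$, the quantity $|\tilde V_k|^2-1$ is a linear function of

$$\varphi_k:=(1,\ \mathrm{Re}\,\alpha_k,\ \mathrm{Im}\,\alpha_k,\ |\alpha_k|^2),$$

with coefficients depending only on $V_a$ and $V_b$.

Among the $\varphi_k$, choose a basis of their span with maximum volume, by enumeration, and put meters at its buses. By Cramer's rule, $\varphi_k=\sum_jP_{kj}\varphi_j$ with $|P_{kj}|\le1$. Applying (7) at $k$ and at these at most four buses gives (5). For $k=b$ the error is at most $20\varepsilon$.

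Finally, let $k$ lie in a one-sided component below $a\in H$. Give it the row of $a$, or the zero row if $a=0$. By (7), $|v_k-v_a|\le5\varepsilon$, so (5) holds. We have used at most four meters per bus of $H\setminus\{0\}$. ■

*Proof of Proposition 4:* Let $D(U)$ be the total rating of a section $U$, and let $Z_B(U)$ be the sum of $|z_e|$ over $e\in U\cap B$. Since $G(k,l)\le Z(a,k\wedge l)$,

$$\sum_{l\in U}G(k,l)d_l\le\sum_{e\in\mathbb P_k\cap U}|z_e|\sum_{l\in U\cap T_e}d_l\le Z_B(U)D(U)+\tau_B .$$

For $K+1$ disjoint sections, Cauchy–Schwarz gives $\sum_U\sqrt{Z_B(U)D(U)}\le\sqrt{Z_BD}$. One of them therefore has swing at most $Z_BD/(K+1)^2+\tau_B$. ■

## Appendix C
## Proof of Theorem 5: Safety and Optimality

*Proof:* Define the affine map $u(s):=1+P(\hat v_M(s)-1)$. By Theorem 3 and the choice of $\delta$,

$$\|u-v\|_\infty\le\delta,\qquad\|u-\tilde u\|_\infty\le\delta .\tag{8}$$

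Let $h(x)$ be the largest of the affine functions $u_k(x+w)-\overline v_k$ and $\underline v_k-u_k(x+w)$. Then $h\le-\delta$ implies that all limits hold. Margin $8\delta$ implies $h\le-7\delta$.

*Step sizes.* Use the norm of Section VI-B, the pairing $\langle g,x\rangle=\mathrm{Re}\sum_l\bar g_lx_l$, and the dual norm $\|g\|_*^2=\sum_l\beta_l|g_l|^2$. Componentwise projection onto $X$ is the projection in this norm. Each $X_l$ has diameter at most $2d_l$, so for $x,x'\in X$

$$\|x-x'\|^2\le4\sum_ld_l\Big(\frac1D+\frac1{K\rho}\sum_{j\in M}Z_{jl}\Big)\le8,\qquad\|\hat v(x)-\hat v(x')\|_\infty\le4\rho .$$

Since $\beta_l\le Dd_l$, each subgradient $g$ of $F$ has $\|g\|_*\le1$. It also satisfies $|\langle g,x-x'\rangle|\le2$.

For $j\in M$ we have $\beta_lZ_{jl}\le K\rho d_l$, so $\|\nabla\hat v_j\|_*^2\le4K\rho^2$. Hence every $\nabla u_k$ and every alarm direction has dual norm at most $8\rho\sqrt K\le\delta/\chi$.

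Each update of $\xi$ thus has norm at most $\chi$ and changes $u(\xi+w)$ by at most $\delta$. A ramp step changes $u$ by at most $16\rho/(16\lambda)\le\delta$.

*Safety.* Suppose $h(x)\le-\delta$, as holds initially, and let $x^+$ be the next set-point. If there is no alarm, (8) gives $h(x)\le-3\delta$, so $h(x^+)\le-2\delta$. After an alarm,

$$x^+=\tfrac12(x+x^0)+\tfrac\theta2(\xi^+-\xi),$$

and convexity gives $h(x^+)\le-4\delta+\delta/2\le-2\delta$. By induction all set-points have $h\le-\delta$. By convexity so do the segments between them.

*Alarms.* Let $q$ be the affine function for the limit that raised an alarm. Then $q(x)>-5\delta$, while $q(x^0)\le-7\delta$ and $q(x^\circ)\le-7\delta$. Since $x$ lies between $x^0$ and $\xi$, we have $q(\xi)\ge q(x)$. Thus $\langle\nabla q,\xi-x^\circ\rangle\ge2\delta$.

Rounding changes this quantity by at most $4\cdot4\rho/(16\lambda)\le\delta$. So $\langle g,\xi-x^\circ\rangle\ge\delta$, and

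$$\|\xi^+-x^\circ\|^2\le\|\xi-x^\circ\|^2-\chi^2 .$$

*Cost.* In a descent round $x=\xi$. With $g_t$ the subgradient used,

$$\|\xi^+-x^\circ\|^2\le\|\xi-x^\circ\|^2-2\eta\langle g_t,x(t)-x^\circ\rangle+\eta^2 .$$

Let $A$ be the number of alarms in the first $T\ge T_0$ rounds. Summing gives

$$A\chi^2+2\eta\sum_{\text{descent}}\langle g_t,x(t)-x^\circ\rangle\le8+\eta^2T.\tag{9}$$

Each pairing is at least $-2$ and $\eta T\ge12$, so $A\chi^2\le8+5\eta T\le6\eta T$. At $T=T_0$ this proves the count in part 3. An alarm names at most four meters and four rounded coefficients, which gives its length.

Every run of ramp rounds follows an alarm and has length at most $\lceil16\lambda\rceil$. Hence at most $18\lambda A$ rounds are not descent rounds, and each has excess cost at most 2. By (9) and convexity of $F$,

$$\frac1T\sum_{t<T}\big(F(x(t))-F(x^\circ)\big)\le\frac4{\eta T}+\frac\eta2+\frac{36\lambda A}T\le\frac\gamma3+\frac\gamma{800}+\frac{216}{400}\gamma\le\gamma .\quad■$$

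## Appendix D
## Proofs of Theorems 6–8: Lower Bounds

Take $\nu=\nu(\varepsilon)$ disjoint sections $U_i$ with swing greater than $\varepsilon$. Let $a_i,b_i$ be their boundary buses, and let $k_i$ attain the swing of $U_i$. For $y\in\mathbb C^\nu$ define

$$J_l(y):=y_i\,d_l\,\overline{\Gamma_i(k_i,l)}\big/|\Gamma_i(k_i,l)|\quad(l\in U_i),$$

and $J_l(y):=0$ elsewhere. The map $W(y):=\zeta J(y)$ is complex linear, with $W_0=0$ and $\|W(y)\|_\infty\le\rho\|y\|_\infty$. By Lemma 2,

$$|W_{k_i}(y)|+|W_{a_i}(y)|+|W_{b_i}(y)|\ge\tfrac\varepsilon2|y_i|.\tag{10}$$

*Proof of Theorem 6:* For $\|y\|_\infty\le1$, inject the currents $\frac89J(y)$. Then $V=1+Y$ with $Y=\frac89W(y)$ and $\|Y\|_\infty\le1/9$. The resulting injection $s(y)$ is admissible and continuous in $y$, and $V$ is its solution in Lemma 1.

Let $\Phi(y)$ be the pair of measurements of $s(y)$ and $s(\mathbf iy)$. We claim that $\Phi(y)=\Phi(y')$ for some $y,y'$ with $\|y-y'\|_\infty\ge\sqrt2$. In the continuous case, $\Phi$ maps the $(2\nu-1)$-sphere $\|y\|_\infty=1$ into $\mathbb R^{2\nu-2}$, and the Borsuk–Ulam theorem gives such a pair with $y'=-y$. In the binary case, $\Phi$ takes fewer than $4^\nu$ values on $\{\pm1,\pm\mathbf i\}^\nu$.

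By (10), some bus has $\Delta:=|Y_k-Y_k'|\ge4\sqrt2\,\varepsilon/27>\varepsilon/5$. At that bus

$$|1+Y_k|^2-|1+Y_k'|^2=2\,\mathrm{Re}(Y_k-Y_k')+\big(|Y_k|^2-|Y_k'|^2\big),$$

and the last term has modulus at most $2\Delta/9$. Multiplying $y$ and $y'$ by $\mathbf i$ replaces $\mathrm{Re}$ by $-\mathrm{Im}$. For one of the two pairs, the squared voltages therefore differ by at least $(\sqrt2-2/9)\Delta>\varepsilon/5$. ■

*A family of OPF instances.* Let $\pi$ be a probability vector on the buses, and write $\|f\|_\pi=\sum_k\pi_k|f_k|$. Let $X_l$ be the disc of radius $3d_l/4$. Impose only the upper limits $1+\mu$, and set

$$F(x)=-\frac1\Lambda\sum_k\pi_k(\hat v_k(x)-1),\qquad\Lambda:=2D\max_kZ(0,k).$$

This is of the form (2). The start is $x_l^0=-\frac34d_le^{\mathbf i\,45^\circ}$.

Let $|w_l|\le d_l/4$. Since $\mathrm{Re}(\zeta_{kl}e^{-\mathbf i\,45^\circ})\ge|\zeta_{kl}|/\sqrt2$, we have $v(x^0+w)\le\hat v(x^0+w)\le1$. So $x^0$ has margin $\mu$. The point $-w$ also has margin $\mu$. Call a trajectory *good for $w$* if it is safe for $w$ and $\inf_tF(x(t))\le F(-w)+\gamma$.

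We claim that if one trajectory is good for both $w$ and $w'$, then

$$\|\hat v(w)-\hat v(w')\|_\pi\le2R,\qquad R:=\mu+\omega+\Lambda\gamma .\tag{11}$$

Indeed, safety makes the vector $1+\mu+\omega-\hat v(x(t)+w)$ nonnegative. Its $\pi$-norm therefore equals $\mu+\omega+\Lambda(F(x(t))-F(-w))$. The same holds for $w'$. The two vectors differ by $\hat v(w')-\hat v(w)$. Apply the triangle inequality and take the infimum over $t$.

*Proof of Theorem 7:* Let $\pi$ give mass $1/(3\nu)$ to each of $k_i,a_i,b_i$, with multiplicity. Choose $\gamma$ so that $R=\varepsilon/140$. For $\|y\|_\infty\le1$ put $w(y)=\overline{J(y)}/4$, so that $\hat v(w(y))=1+\frac12\mathrm{Re}\,W(y)$.

Suppose $w(y),w(y')$ share a good trajectory, and so do $w(\mathbf iy),w(\mathbf iy')$. Then (11), applied to the real and imaginary parts, gives $\|W(y-y')\|_\pi\le8R$. Averaging (10) yields

$$\frac1\nu\sum_i|y_i-y_i'|\le\frac{48R}\varepsilon<\frac{\sqrt2}4 .\tag{12}$$

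For part 1, suppose there are at most $\nu/2$ sensors. Requiring their linear parts to vanish on $w(y)$ and $w(\mathbf iy)$ imposes at most $\nu$ real linear equations on $y\in\mathbb R^{2\nu}$. Take a vertex $y$ of the intersection of this subspace with the cube $[-1/\sqrt2,1/\sqrt2]^{2\nu}$. At least $\nu$ of its real coordinates equal $\pm1/\sqrt2$, so $\sum_i|y_i|\ge\nu/2$.

Let the sensors return their affine readings. The loads $w(y)$ and $w(-y)$ then give identical readings at every set-point, and hence the same trajectory. So do $w(\mathbf iy)$ and $w(-\mathbf iy)$. This contradicts (12) with $y'=-y$.

For part 2, fix one trajectory of the controller for each load $w(y)$, $y\in\{\pm1,\pm\mathbf i\}^\nu$, and suppose $Q$ distinct trajectories occur. Group the vectors $y$ by the pair of trajectories for $w(y)$ and $w(\mathbf iy)$. By (12), two members of a group agree in more than $3\nu/4$ coordinates.

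A uniformly random vector agrees with a fixed one in each coordinate independently with probability $1/4$. By Hoeffding's inequality, each group contains at most a fraction $e^{-\nu/2}$ of the vectors. Thus $Q^2\ge e^{\nu/2}$, and $Q\ge2^{\nu/3}$. ■

*Proof of Theorem 8:* The upper bound follows from Theorems 3 and 5 with $\varepsilon=\varepsilon_{\lfloor K/8\rfloor}$.

For the lower bound, let $K$ voltmeters attain margin $\mu$. They are linear within tolerance, and $\nu(\varepsilon)>2K$ for every $\varepsilon<\varepsilon_{2K}$. Theorem 7 therefore gives $\varepsilon_{2K}\le140(\mu+\omega)$.

Next let $\kappa=\min\{\sigma-\omega/2,\ \rho/3\}$. Choose $k$ with $\rho_k=\rho$, and let $w_l$ have modulus $d_l/4$ and the argument of $\zeta_{kl}$. By (6), $\hat v_k(w)-1\ge\rho/(2\sqrt2)\ge\kappa$. Scale $w$ down until $\|\hat v(w)-1\|_\infty=\kappa$, and let $\pi$ be the point mass at a maximizing bus.

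The reading $\hat v_j(x)-\omega/2$ is permitted at every bus under both $w$ and $-w$. These loads thus share a good trajectory for every $\gamma>0$, and (11) gives $\mu\ge\kappa-\omega$.

Since $\omega\le\sigma/2$, $\omega\le0.18\rho$ and $\sigma\le\rho$, it follows that $\mu\ge\sigma/7$. Then $\omega\le3.5\mu$, so $\varepsilon_{2K}+\sigma\le630\mu+7\mu$. ■

## Appendix E
## Proofs for Section VI: Extensions

*Proof of Theorem 9:* Let $\phi$ be the common argument. Then $(\hat v-1)/2$ is the potential of the resistor network with injected currents $\mathrm{Re}(e^{\mathbf i\phi}\overline{s_l})\in[-d_l,d_l]$. On a connected set $U$, each $\hat v_k$ is therefore a fixed convex combination of the values at the neighbors of $U$, plus twice the potential with those neighbors grounded.

The marking argument of Appendix B applies to all connected sets. It gives $\nu'(\varepsilon)$ buses whose removal from $N$ leaves components of swing at most $\varepsilon$. Meter these buses and apply the convex combinations to the readings. Since $0\le\hat v-v\le\omega$, the error is at most $2\varepsilon+\sigma+\omega$.

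Conversely, take $\nu'(\varepsilon)$ disjoint connected sets $U_i$ with swing greater than $\varepsilon$. Inject $y_id_le^{\mathbf i\phi}$ at $l\in U_i$, with $y$ real. By Borsuk–Ulam, some $\pm y$ with $\|y\|_\infty=1$ have equal measurements.

In a set with $|y_i|=1$, the difference between some $\hat v_k$ and its boundary combination changes by more than $4\varepsilon$ between $y$ and $-y$. Hence some $\hat v_j$ changes by more than $2\varepsilon$, and $v_j$ by more than $2\varepsilon-\omega$. The estimator errs by at least half of this in one of the two cases. ■

*Proof of Proposition 10:* A load change moves $h$ by at most $\delta$. The safety proof showed $h(x^+)\le-2\delta$ before that change, so its induction still applies. Moving the comparator adds at most $2\sqrt8\,\Pi\le6\Pi$ to the right side of (9). The cost bound therefore grows by at most

$$\frac{6\Pi}T\Big(\frac1{2\eta}+\frac{36\lambda}{\chi^2}\Big)\le\frac{4\Pi}{\eta T}.\quad■$$

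The last two proofs use the set $H$ of Appendix B. The *spine* of $b\in H\setminus\{0\}$ is the path to $b$ from its nearest proper ancestor $a\in H$. Choose a *middle line* on each spine, so that the parts strictly above and strictly below it each have length at most $Z(a,b)/2$.

Deleting the middle lines leaves subtrees that each contain one bus of $H$. For a remaining line $e$, let $E_e$ be the total rating that $e$ separates from that bus within its subtree. Put $E_e=0$ on middle lines.

Along any path from a bus of $H$ within its subtree,

$$\sum_e|z_e|E_e\le3\varepsilon .\tag{13}$$

The part off the spine lies in a one-sided section with no marked bus, so it contributes at most $\varepsilon$. Suppose the spine part lies above the middle line, whose upper bus is $i$. It contributes at most $\sum_ld_lZ(a,l\wedge b)$, summed over the buses of the section that attach above that line. For these buses $G(i,l)\ge Z(a,l\wedge b)/2$, so the contribution is at most $2\varepsilon$. The part below the middle line is symmetric. This proves (13).

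Multiplying (13) by $d_l$ for the path ending at $l$, and summing over $l$, gives $\sum_e|z_e|E_e^2\le3\varepsilon D$.

*Proof of Theorem 11:* Let $r_e=\mathrm{Re}\,z_e$ and $\hat S_e=\sum_{l\in T_e}s_l$. Meter the power that each middle line delivers to its upper bus. Let $\tilde S_e$ be this reading for every line $e$ on the same spine, and zero off the spines.

On a middle line $m$, the reading differs from $\hat S_m$ by the downstream losses, which are at most $1.44\rho D_m$. On its spine, $|\hat S_e-\hat S_m|\le E_e$ and $D_m\le D_e+E_e$. Off the spines, $|\hat S_e|\le E_e$. So $|\tilde S_e-\hat S_e|\le2E_e+2\rho D_e$ on every line. Using $\sum_e|z_e|D_e^2\le\rho D$,

$$\sum_er_e|\tilde S_e-\hat S_e|^2\le(24\varepsilon+\rho^2)D .$$

By Lemma 1, the current on line $e$ differs from $\overline{\hat S_e}$ by at most $1.44\rho D_e$. Hence $\big|\ell_e-|\hat S_e|^2\big|\le4\rho D_e^2$, and $p_0$ is within $4\rho^2D$ of $-\sum_l\mathrm{Re}\,s_l+\sum_er_e|\hat S_e|^2$. For any $\Delta\in\mathbb C$,

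$$|\hat S_e+\Delta|^2-|\hat S_e|^2\ge2\,\mathrm{Re}\big(\overline{\tilde S_e}\Delta\big)-|\tilde S_e-\hat S_e|^2 .$$

With $\psi_l:=-1+2\sum_{e\in\mathbb P_l}r_e\tilde S_e$, these bounds give

$$p_0(x^\circ)-p_0(x)\ge\langle\psi,x^\circ-x\rangle-(24\varepsilon+9\rho^2)D .$$

We have $|\tilde S_e|\le1.2D_m$ on a spine with middle line $m$. The part of a spine below $m$ is no longer than the rest, on which $D_e\ge D_m$. Hence $\sum_{e\in\mathbb P_l}r_e|\tilde S_e|\le2.4\rho$, and $|\psi_l|\le2$.

In the descent step replace $f_l'/D$ by $g_l=(f_l'+f_0'(p_0)\psi_l)/(3D)$. Then $|g_l|\le1/D$, so the proofs of safety, of (9) and of the alarm count are unchanged. Convexity of the $f_l$ and $f_0$, with $0\le f_0'\le1$, gives

$$F(x)-F(x^\circ)\le\langle g,x-x^\circ\rangle+8\varepsilon+3\rho^2 .$$

The range of $F$ is still at most 2, so the cost bound follows as before. ■

*Proof of Proposition 12:* We may assume $\varepsilon\le1$. The construction of $H$ and (13) use only the lengths $|z_e|$ and the ratings, so they remain valid.

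On a spine, each line current differs from the middle line's current $J\in\mathbb C^3$ by at most $1.2E_e$ in the $\infty$-norm. Off the spines, the current is at most $1.2E_e$. By (13), throughout a two-sided component and its lower boundary $b$,

$$V_k=C+\zeta(a,k\wedge b)J+O(\varepsilon)$$

for some $C\in\mathbb C^3$ independent of $k$.

For each phase, the squared modulus of the main term is a Hermitian form in the vector of $\mathbb C^4$ that consists of 1 and the corresponding row of $\zeta(a,k\wedge b)$. It is therefore linear in 16 real features that depend only on the network. Choose a maximum-volume basis as in Appendix B. This uses at most 48 meters per bus of $H\setminus\{0\}$, and a bus whose parent is in $H$ is metered directly. On a one-sided component below $a$ we have $V_k=V_a+O(\varepsilon)$, so the estimate for $a$ serves for $k$. ■
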